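\documentclass[11pt]{article}
\usepackage{times}
\usepackage{indentfirst}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\PB}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ctl}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf \Large The maximal number of stable patterns in a system of perfect integrate-and-fire inhibitory neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial stability in networks of $N$ perfect integrate-and-fire inhibitory neurons. The signals have finite means, and the noise is a spectrally positive L\'evy process with finite mean and a non-degenerate Gaussian part. A stable pattern is a set of neurons which is positive recurrent on its own and drives all other potentials to infinity at a linear speed. We prove that the largest possible number of stable patterns is of order $2^N/\sqrt N$, so that Sperner's bound is attained up to a constant factor. The networks that attain it are not symmetric and are specified by their means alone. Their patterns are stabilised by an oscillation which is started by the noise.
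\end{abstract}

\section{Introduction}

We ask in how many ways a network of inhibitory neurons can settle down. We work with the \textit{perfect integrate-and-fire} model in the form considered by Prasolov (2018); see Burkitt (2006) for the biological background. The state of a neuron is the distance from its membrane potential to the threshold, which we simply call its potential. Between spikes, the potentials move as a L\'evy process with negative drift. A neuron whose potential reaches zero fires a spike, and the spike raises all potentials, including its own, by random amounts.

Prasolov (2018) proves stability of such a network when the drifts are equal and each neuron sends the same mean signal to all the others, smaller than its own mean reset. He also points out that other signals can lead to \textit{partial stability}: a subset of neurons, possibly a random one, reaches equilibrium and silences the rest for ever. We call such a subset a \textit{stable pattern}. Since the network can stay in a stable pattern indefinitely in spite of the noise, the number of stable patterns measures its capacity as a memory.

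This view of partial stability comes from the closely related hourglass model of Cottrell (1992), in which the potentials decrease linearly between spikes. Karpelevich \textit{et al.} (1995) introduced \textit{traps}, which are the complements of our patterns, and analysed networks with a symmetric matrix of mean signals. Malyshev and Turova (1997) studied traps in the thermodynamic limit. Cottrell and Turova (2000) described fully connected networks, made of blocks of size $m$, with $2^{N/(2m)}$ traps. Weakly coupled winner-take-all triples give $3^{N/3}$. For a symmetric matrix, the balance conditions of a pattern are the first-order conditions for a minimum of a quadratic function on the orthant. The largest published families of strict local minima that we know of have about $1.49^N$ members (Bomze \textit{et al.} (2018)).

In the other direction, no stable pattern contains another, so the theorem of Sperner (1928) bounds their number by $\binom{N}{\lfloor N/2\rfloor}$. The same argument is known for evolutionarily stable strategies (Vickers and Cannings (1988)), symmetric threshold-linear networks (Curto and Morrison (2016)) and a class of Lotka--Volterra equilibria (Hong and Pego (2021)). It leaves an exponential gap.

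In this paper we close the gap for general, not necessarily symmetric, networks. We show that $30$ controlling neurons are enough to turn \textit{all} $k$-element subsets of $n$ further neurons into stable patterns at once, for any $n$ and any even $k\geq 2$. Each of these patterns also contains the controlling neurons. Thus Sperner's bound is sharp up to a constant factor, and the capacity of $N$ neurons is $N-\frac12\log_2 N+O(1)$ bits.

It is not hard to find means for which every subset satisfies the balance conditions. The difficulty is that a pattern has to be positive recurrent. It must bring back any of its own neurons from an arbitrarily high potential, although its subsets satisfy the balance conditions too. We achieve this with an oscillator. Once per cycle, the controlling neurons apply small test signals, count the neurons that respond, and measure the input that these neurons need. If fewer than $k$ respond, the oscillation grows and the missing neurons are brought back. If all $k$ respond, it dies out. The fluid model has divergent paths along which the oscillator is at rest, so it is not stable in the sense of Rybko and Stolyar (1992) and Dai (1995). We prove that the noise starts the oscillator, and hence that these paths do not occur as fluid limits.

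Several ingredients come from elsewhere. The triangular matrix at the centre of the construction is that of Murty (1978). Spiralling paths in the three-dimensional orthant go back to Bernard and El Kharroubi (1991), and Gamarnik and Katz (2010) use a cyclic Skorokhod problem as a clock. Baeumer and Kresin (2026) use a clock and a growing scale to control the noise in Hawkes processes. A common offset that makes all weights inhibitory appears in Podlaski and Machens (2024). Bramson (2011) constructed a positive recurrent reflecting Brownian motion with a divergent fluid path, by a different mechanism.

The paper is organised as follows. Section~\ref{sect:model} contains the model, the theorem and the lemmas from which it follows. The network is built in Section~\ref{sect:network}, and the results on its fluid model are stated in Section~\ref{sect:fluid} and proved in Section~\ref{sect:aux}. Section~\ref{sect:recurrence} deals with positive recurrence, and Section~\ref{sect:mixing} with minorization and the behaviour of a pattern. The divergent fluid paths are described in the Appendix.

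\section{Model and results}\label{sect:model}

Let $X(t)$ be an $N$-dimensional L\'evy process without negative jumps. We assume that its Gaussian part has a non-singular covariance matrix and that $\nu_i=-\Expect X_i(1)\in(0,\infty)$. At its $m$-th spike, neuron $i$ sends a vector of signals $(\xi^{(m)}_{ij})_{j}$ with strictly positive entries and finite means $b_{ij}$. These vectors are independent of each other and of $X$, and their law does not depend on $m$. Let $B=(b_{ij})$ and $Y_{ij}(m)=\xi^{(1)}_{ij}+\dots+\xi^{(m)}_{ij}$. Starting from $z\in(0,\infty)^N$, the potentials are
\begin{equation}\label{eq:dynamics}
Z_i(t)=z_i+X_i(t)+\sum_{j}Y_{ji}(\eta_j(t)),
\end{equation}
where $\eta_j(t)$ counts the spikes of neuron $j$, that is, the times $s\in(0,t]$ with $Z_j(s-)=0$. We use right-continuous versions, and $Z$ is a strong Markov process on $(0,\infty)^N$. A \textit{network} always means a system satisfying these assumptions. We write $\|\cdot\|$ for the $\ell_1$-norm.

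For a non-empty set $U$ of neurons, the \textit{subnetwork} $U$ is obtained by deleting all other neurons. It is \textit{stable} if it is Harris positive recurrent and its law converges in total variation to the stationary one from every initial state. In that case the ergodic theorem gives deterministic spike rates $a^U_i=\lim \eta_i(t)/t$ a.s., and \eqref{eq:dynamics} gives
\begin{equation}\label{eq:balance}
\sum_{i\in U}a^U_ib_{ij}=\nu_j,\quad j\in U.
\end{equation}
We call $U$ a \textit{stable pattern} if the subnetwork $U$ is stable and
\begin{equation}\label{eq:silence}
\sum_{i\in U}a^U_ib_{ij}>\nu_j,\quad j\notin U.
\end{equation}

\begin{Theorem}\label{thr:main}
\textnormal{(i)} A network of $N$ neurons has at most $\binom{N}{\lfloor N/2\rfloor}$ stable patterns.

\textnormal{(ii)} Let $2\leq k\leq n$ with $k$ even, and let $\Ctl$ be a set of $30$ neurons disjoint from $\{1,\dots,n\}$. There exist $B$ and $\nu$, indexed by $\{1,\dots,n\}\cup\Ctl$, such that in every network with these means the set $S\cup\Ctl$ is a stable pattern for every $S\subseteq\{1,\dots,n\}$ with $|S|=k$.
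\end{Theorem}

\begin{Corollary}
For $N\geq 33$, the largest number $P(N)$ of stable patterns in a network of $N$ neurons satisfies
$$2^{-31}\binom{N}{\lfloor N/2\rfloor}\leq\binom{N-31}{\lfloor (N-31)/2\rfloor}\leq P(N)\leq\binom{N}{\lfloor N/2\rfloor}.$$
\end{Corollary}

To obtain the corollary, take $n=N-30$ and let $k$ be the even one of the numbers $\lfloor (n-1)/2\rfloor$ and $\lfloor (n-1)/2\rfloor+1$.

\begin{Remark}
Our matrix $B$ is not symmetric, and the differences between its entries range over many orders of magnitude, depending on $n$. The theorem does not determine the capacity of symmetric networks. We do not claim that the network has no further stable patterns, and we have not tried to reduce the number $30$.
\end{Remark}

\begin{Remark}\label{rem:fluid}
Each stable subnetwork $S\cup\Ctl$ in our construction has at least $2^k-1$ fluid paths that diverge linearly. We describe them in the Appendix.
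\end{Remark}

We split the proof of Theorem~\ref{thr:main} into four lemmas. The first two concern the means constructed in Section~\ref{sect:network}, which depend on a parameter $\eps>0$. They hold for every $k$-element set $S$ once $\eps$ is below a threshold that depends only on $n$ and $k$.

\begin{Lemma}\label{lem:recurrence}
For the subnetwork $S\cup\Ctl$ there are $R_1,T<\infty$ such that the mean time to reach $\{\|z\|\leq R_1\}$ from any state $z$ is at most $2T\|z\|$. Moreover, $\sup_{\|z\|\leq R_1}\Expect_z\|Z(1)\|<\infty$.
\end{Lemma}

\begin{Lemma}\label{lem:silence}
For $U=S\cup\Ctl$, every non-negative solution of \eqref{eq:balance} satisfies \eqref{eq:silence}.
\end{Lemma}

The next two lemmas hold for every network. The second of them shows that stable patterns describe partial stability.

\begin{Lemma}\label{lem:minor}
There is $c>0$ with the following property. For every $R$ and every compact $Q\subset[4c,\infty)^N$ there is $p>0$ such that
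$$\PB_z\{Z(t)\in \Gamma\}\geq p\,\mathrm{Leb}(\Gamma\cap Q)\quad\text{for all $\|z\|\leq R$, $t\in[2,3]$ and Borel sets $\Gamma$.}$$
\end{Lemma}

\begin{Lemma}\label{lem:pattern}
Let $U$ be a stable pattern. From every initial state, with positive probability, no neuron outside $U$ spikes after time $2$ and the potentials of these neurons tend to infinity linearly. If the initial potentials in $U$ are fixed and the others tend to infinity, this probability tends to one.
\end{Lemma}

If $U\subsetneq U'$ were both stable patterns, then $U$ would be a stable pattern of the subnetwork $U'$, and Lemma~\ref{lem:pattern} would contradict the stability of $U'$. So the stable patterns form an antichain, and part (i) is Sperner's theorem.

For part (ii) we use the standard criterion (Meyn and Tweedie (1993); Asmussen (2003), Chapter VII). Suppose that a closed set is reached a.s.\ from every state, that the mean time of the first visit after time $1$ is bounded over starting points in the set, and that the set satisfies a minorization condition on an interval of times. Then the process is Harris positive recurrent and converges in total variation. By Lemmas~\ref{lem:recurrence} and~\ref{lem:minor}, this applies to the subnetwork $S\cup\Ctl$, and Lemma~\ref{lem:silence} completes the proof.

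\subsection{Construction of the network}\label{sect:network}

\textbf{The memory neurons.} We call $1,\dots,n$ the memory neurons. Let $M$ be the $n\times n$ matrix with $1$ on the diagonal, $2$ below it and $0$ above it. Put $r_j=4^{-j}$ and $\lambda_j=3^j$. For $|S|=k$, let $M_S$ be the principal submatrix; vectors are restricted to $S$ without change of notation.

The solution of $M_S^\top y^S=r$ satisfies $y^S_j=r_j-2\sum_{i\in S,\,i>j}y^S_i\in(r_j/3,r_j]$. Put $u_S=2\sum_j y^S_j\in(0,1)$ and $\psi=(-2,2,\dots,-2,2)\in\mathbb{R}^S$. All entries of $M+M^\top$ equal $2$, and $k$ is even, so
\begin{equation}\label{eq:murty}
M_Sy^S=u_S\one-r,\qquad \psi^\top M_S=2\cdot\one^\top,\qquad \psi\cdot\one=0,\qquad\psi\cdot r=-u_S.
\end{equation}
Thus a single number $u_S$ supplies the input that the set $S$ needs.

\textbf{Constants.} Let $G=3^{n+3}$, $H=40nG$ and $K=70GH$. By \eqref{eq:murty}, we can fix $\rho\in(0,1/2)$ such that, for every $S$,
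\begin{equation}\label{eq:rho}
M_S^{-1}(u_S\one-r+e)>0\quad\text{whenever } \|e\|_\infty\leq G\rho.
\end{equation}
Put
$$\chi=\frac{\rho}{G},\qquad\rho'=\frac{\rho}{GH},\qquad\kappa=\frac{\rho'}{2},\qquad\gamma=\frac{\kappa}{144GH},\qquad\omega=\frac{\gamma}{16n}.$$
Let $\mu_j=\omega^{n+1-j}$ and $\bar r=r+\mu+\chi(2\lambda-r)$. Then $0\leq\bar r_j-r_j\leq\rho$ and $\bar r_j\leq1$. Three large constants $K'$, $\Omega$ and $\nu_0$ are fixed in Section~\ref{sect:settle}. The parameter $\eps$ is chosen last.

\textbf{The controlling neurons.} The set $\Ctl$ consists of
\begin{itemize}
\item a \textit{pacemaker} $0$ and three \textit{clock} neurons $(i,0)$, where $i\in\{0,1,2\}$ is read modulo $3$;
\item fifteen \textit{timers} $(i,m)$, $1\leq m\leq5$, two \textit{tents} $e_1,e_2$, three \textit{samplers} $h_1,h_2,h_3$ and two \textit{outputs} $o_1,o_2$; these $22$ neurons are called \textit{followers};
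\item two \textit{relay} pairs $q_\alpha,q'_\alpha$, $\alpha=1,2$.
\end{itemize}
For each neuron $i$ we give an affine function $F_i(a)$ of the vector $a$ of spike rates, with $F_0=0$. The means are defined by the identity
\begin{equation}\label{eq:means}
\sum_jb_{ji}a_j-\nu_i=F_i(a)+\Omega\sum_ja_j-\nu_0,
\end{equation}
in which both sums run over all neurons. For large $\Omega$ and $\nu_0$, all $b_{ji}$ and $\nu_i$ are positive.

For $0\leq m\leq5$ let $\sigma_{6i+m+1}=a_{i,m}-a_{i,m+1}$, where $a_{i,6}=0$. This defines $\sigma_1,\dots,\sigma_{18}$. Write $\bar\sigma_I=\sum_{s\notin I}\sigma_s$, and set
\begin{gather*}
\ell=\sum_{j=1}^n\frac{a_j}{\mu_j},\qquad \ell'=\frac2\chi\sum_{j=1}^na_j,\qquad v_\alpha=G(a_{o_\alpha}-2\sigma_{17}),\\
g=\sigma_1\mu+\chi\sigma_{13}\lambda+\chi\sigma_{14}(\lambda-r)-K\sigma_{17}\lambda+\sigma_{18}(K\lambda-\bar r)+v_1\one+Hv_2\lambda,\\
x_0=k\sigma_1-\ell,\qquad x_2=\gamma(Hv_2-\sigma_{17}),\qquad x_1=-x_0-x_2,\\
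\phi_1=2\sum_{j=1}^na_j-v_1,\qquad\phi_2=-v_2.
\end{gather*}
We also need three linear functions of the potentials. They are the \textit{amplitude} $A(z)=(z_{0,0}+z_{1,0}+z_{2,0})/6$ and
$$L_1(z)=G(2z_{e_1}-A(z))+2z_{h_2}-z_{h_1},\qquad L_2(z)=G(2z_{e_2}-A(z))+z_{h_3}.$$
Now define
\begin{align*}
F_j&=a_j+2\textstyle\sum_{1\leq i<j}a_i-g_j,\quad 1\leq j\leq n,\\
F_{i,0}&=a_{i,0}+2a_{i+1,0}-1-2\eps x_i,\\
F_{i,m}&=a_{i,m}+\tfrac m6a_{i-1,0}-a_{i,0},\quad 1\leq m\leq 5,\\
F_{e_1}&=a_{e_1}+\sigma_{15}-\bar\sigma_{\{15\}},\qquad F_{e_2}=a_{e_2}+\sigma_2-\bar\sigma_{\{2\}},\\
F_{h_1}&=a_{h_1}+\ell'-K'\bar\sigma_{[13,16]},\qquad F_{h_2}=a_{h_2}+\ell'-K'\bar\sigma_{[14,16]},\\
F_{h_3}&=a_{h_3}+x_0-K'\bar\sigma_{[1,3]},\\
F_{o_\alpha}&=a_{o_\alpha}-a_{q_\alpha}+2\bar\sigma_{\{17\}}-35\sigma_{17},\\
F_{q_\alpha}&=a_{q_\alpha}+a_{q'_\alpha}-1,\qquad F_{q'_\alpha}=F_{q_\alpha}+\eps L_\alpha(F)+\eps^2\kappa\phi_\alpha.
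\end{align*}
Here $L_\alpha(F)$ is obtained from $L_\alpha(z)$ by replacing each $z_i$ with the function $F_i$ already defined.

Informally, the clock runs through $18$ slots, and $\sigma_s$ is the indicator of slot $s$. In slot $1$ the active memory neurons are counted. In slots $13$ and $14$ the number $u_S$ is measured. The samplers hold the two results, the tents and relays convert them into numbers of spikes, and the outputs pass them to the memory neurons in slot $17$. The memory neurons respond in slot $18$.

\subsection{Fluid model and auxiliary results}\label{sect:fluid}

From now until the end of Section~\ref{sect:recurrence} we fix $S$ and work with the subnetwork $S\cup\Ctl$, so that $a_j=0$ for memory neurons $j\notin S$. We write $z_S$ for the vector of memory potentials.

A \textit{fluid path} is a function $z(t)\geq0$, $t\geq0$, together with bounded measurable rates $a(t)\geq0$, such that
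$$z_i(t)=z_i(0)+\int_0^t\Big(\sum_jb_{ji}a_j(s)-\nu_i\Big)ds,\qquad a_i(t)=0\ \text{ when } z_i(t)>0.$$
We allow $z_i(0)=\infty$; increments of such a coordinate are defined by the integral. Statements on rates and derivatives are meant for almost every $t$. We have $\dot z_i=0$ on $\{z_i=0\}$, and therefore $a_i\leq\nu_i/b_{ii}$. The family of fluid paths is invariant under time shifts and under $z\mapsto z(R\,\cdot)/R$. It is compact, convergence meaning convergence of the initial values in $[0,\infty]$ and locally uniform convergence of the integrated rates.

Let $E(\delta,R)$ be the event that $|X_i(t)+\nu_it|\leq\delta R$ and $|Y_{ij}(m)-b_{ij}m|\leq\delta R$ for all $i,j$ and all $t,m\leq R/\delta$.

\begin{Lemma}\label{lem:compact}
Let $R_l\to\infty$ and $\delta_l\to0$, and let $Z^{(l)}$ be trajectories, with arbitrary initial states, for which $E(\delta_l,R_l)$ holds. Then $Z^{(l)}(R_l\,\cdot)/R_l$ converges along a subsequence to a fluid path. Moreover, for every $\delta>0$,
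\begin{equation}\label{eq:summable}
\sum_{l\geq1}\ \sup_{2^l\leq R\leq2^{l+1}}\PB\{E(\delta,R)^c\}<\infty.
\end{equation}
\end{Lemma}

Let $m(z)=z_0+\sum_\alpha\min(z_{q_\alpha},z_{q'_\alpha})$. With $f$ running over the followers and a constant $C_0$ chosen below, put
\begin{align*}
W(z)&=m(z)+6A(z)+\sum_fz_f,\\
V(z)&=m(z)+\min_iz_{i,0}+\sum_f(z_f-C_0A(z))^+.
\end{align*}
For $C_2=6+22C_0$ we have
\begin{equation}\label{eq:WV}
6A\leq W\leq V+C_2A,\qquad W(z)\leq\|z\|.
\end{equation}
Along a path we write $A(t)$, $V(t)$ and $W(t)$. The next three lemmas say that the controlling neurons synchronise, that a large potential makes a running clock grow, and that a running clock brings the path to zero.

\begin{Lemma}\label{lem:settle}
The constants $K'$, $\Omega$, $\nu_0$, $C_0$ and a constant $T_0$ can be chosen independently of $\eps$ so that, for small $\eps$, every fluid path with $W(0)<\infty$ has $V(t)=0$ for all $t\geq T_0W(0)$.
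\end{Lemma}

\begin{Lemma}\label{lem:growth}
There are $T_1\geq T_0(C_2+1)$ and $C_3$ such that, for small $\eps$, every fluid path with $V(0)=0$, $A(0)=1$ and $\|z(0)\|\geq C_3$ satisfies
$$A(T_1)\geq1+\eps\quad\text{and}\quad \tfrac12\leq A(t)\leq\tfrac32\ \text{ for } t\leq T_1.$$
\end{Lemma}

\begin{Lemma}\label{lem:drain}
For every small $\eps$ there is $T_2$ such that every finite fluid path with $V\equiv0$ and $A(0)>0$ has $z(t)=0$ for some $t\leq T_2\|z(0)\|$.
\end{Lemma}

The last lemma, valid for every network, lets the noise start the clock.

\begin{Lemma}\label{lem:push}
There is $C_*$ such that, for every vector $x\geq0$,
$$\inf_z\PB_z\{\|Z(1)-z-x\|_\infty\leq C_*\}>0.$$
\end{Lemma}

\section{Proofs of auxiliary results}\label{sect:aux}

In this section, $C$ and the constants in $O(\cdot)$ do not depend on $\eps$.

\subsection{Proofs of Lemmas~\ref{lem:compact} and~\ref{lem:push}}\label{sect:push}

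Suppose that spikes number $m$ and $m'$ of neuron $i$ occur at times $s<s'$. All signals are positive, so
\begin{equation}\label{eq:spikes}
Y_{ii}(m'-1)-Y_{ii}(m-1)\leq X_i(s-)-X_i(s'-).
\end{equation}
On $E(\delta,R)$ this gives $b_{ii}(m'-m)\leq\nu_i(s'-s)+4\delta R$, as long as $s',m'\leq R/\delta$. Hence the scaled spike counts converge along a subsequence, locally uniformly, to Lipschitz functions. We pass to the limit in \eqref{eq:dynamics}. If the limit $z_i$ is positive on a compact interval, then for large $l$ neuron $i$ has no spikes there. So the limit is a fluid path.

For \eqref{eq:summable}, cut the time axis into consecutive blocks of lengths $\lceil2^{l+1}/\delta\rceil$. Consider the event that one of the centred processes in the definition of $E$ oscillates by more than $\delta2^l$ on block $l$. These events are independent, and by the strong law of large numbers only finitely many occur. By the second Borel--Cantelli lemma their probabilities are summable, and they dominate the terms of \eqref{eq:summable}. This proves Lemma~\ref{lem:compact}.

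Write $X=X^1+X^2$, where $X^2$ is the centred Gaussian part and $X^1$ is independent of it. Choose $c\geq1$ so that the event $\{\sup_{t\leq2}\|X^1(t)\|_\infty\leq c\}$ has positive probability, and so that each signal vector has all its entries in $[1/c,c]$ with positive probability. Require that this event occurs, that $\|X^2(t)-tx\|_\infty\leq1$ for $t\leq1$, and that the first $\lceil4c^2\rceil+2$ signal vectors of each neuron have entries in $[1/c,c]$. These requirements have a positive probability, which does not depend on $z$. They imply that no $X_i$ falls by more than $4c$ within $[0,1]$. By \eqref{eq:spikes}, each neuron then spikes at most $4c^2+1$ times, and Lemma~\ref{lem:push} follows from \eqref{eq:dynamics}.

\subsection{Proof of Lemma~\ref{lem:settle}}\label{sect:settle}

\textbf{Part 1: the rates and the pacemaker.} Let $|a|$ be the sum of all rates except $a_0$. Order the neurons other than the pacemaker as follows: clock, relays, timers, tents, outputs, memory neurons in increasing order, samplers. By inspection, for $\eps\leq1$,
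$$F_i(a)\geq a_i-C\Big(1+\sum_{j\text{ before }i}a_j\Big)-C'\eps(1+|a|),$$
where $C$ does not depend on $K'$ unless $i$ is a sampler.

Suppose that $F_i(a)\leq1$ whenever $a_i>0$. Induction along the order gives $|a|\leq C''(1+\eps|a|)$, so $|a|\leq C_1:=2C''$ for small $\eps$. Once $C'\eps(1+C_1)\leq1$, the same induction gives $\ell'\leq\ell^*$, where $\ell^*$ does not depend on $K'$. We take $K'=2\ell^*+2G$. We then take $\Omega$ to exceed by at least $1$ the absolute values of all coefficients of the $F_i$ for $\eps\leq1$, and put $\nu_0=\Omega(C_1+2)$. Fluid paths are now Lipschitz uniformly in $\eps$.

By \eqref{eq:means}, $\dot z_i=F_i(a)+\dot z_0$. So $\dot z_0\geq-1$ implies $|a|\leq C_1$. If in addition $z_0>0$, then $\dot z_0=\Omega|a|-\nu_0<-1$, a contradiction. Hence $z_0$ reaches zero by time $z_0(0)$ and stays there. From then on,
\begin{equation}\label{eq:signed}
\dot z_i=F_i(a),\qquad|a|\leq C_1,\qquad \ell'\leq\ell^*.
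\end{equation}

\textbf{Part 2: the clock and the relays.} While all three clock potentials are positive, each has derivative $-1+O(\eps)$. The same is true of the two potentials of a relay pair. So the three minima in $V$ vanish from some time $t_0\leq CW(0)$ on. If $V(0)=0$, we can take $t_0=0$.

Let $t\geq t_0$. The set of times at which exactly two clock potentials, say $z_{i,0}$ and $z_{i+1,0}$, vanish is null. Indeed, there $F_{i+1,0}=F_{i,0}=0$ would give $a_{i+1,0}=1+O(\eps)$ and $a_{i,0}=-1+O(\eps)$. If $z_{i,0}$ is the only one that vanishes, we say that the clock is in \textit{phase} $i$. Then $a_{i,0}=1+2\eps x_i$ and, since $x_0+x_1+x_2=0$,
\begin{equation}\label{eq:clock}
\dot A=\eps x_i,\qquad\dot z_{i+1,0}=-1+O(\eps),\qquad\dot z_{i-1,0}=1+O(\eps).
\end{equation}
Thus $|\dot A|\leq C\eps$ for $t\geq t_0$. While $A>0$, define the angle $\theta\in\mathbb{R}/18\mathbb{Z}$ by $\theta=6i+z_{i-1,0}/A$ when $z_{i,0}=0$. It is locally Lipschitz, and $A\dot\theta=1+O(\eps)$. A \textit{cycle} is the interval between two consecutive passages of $\theta$ through $0$.

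\textbf{Part 3: the followers.} For $t_0\leq s\leq t$, let $\mathcal{E}$ denote any quantity bounded by $C(A(t)+\eps(t-s))$. The clock potentials at times $s$ and $t$ are of this form. The matrix of the clock equations at $\eps=0$ is invertible, so $\int_s^ta_{i,0}=(t-s)/3+\mathcal{E}$. If the potential of a timer $f$ is positive on $(s,t]$, it follows that, for small $\eps$,
\begin{equation}\label{eq:follower}
z_f(t)\leq z_f(s)-(t-s)/20+CA(t).
\end{equation}
Let $s$ be the last zero of $z_f$ in $[t_0,t]$, or $t_0$ if there is none. We get $z_f(t)\leq CA(t)$ for all timers from some time $t_1\leq CW(0)$ on.

For $s\geq t_1$, the timer equations now give $\int_s^ta_{i,m}=(6-m)(t-s)/18+\mathcal{E}$. Hence each of $\sigma_1,\dots,\sigma_{18}$ has integral $(t-s)/18+\mathcal{E}$. While it is positive, the potential of a tent, an output or a sampler therefore changes by at most $-(t-s)/18+\mathcal{E}$; for the samplers we use the choice of $K'$. So \eqref{eq:follower} holds for these neurons too, and the same argument completes the proof.

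\subsection{One cycle of the clock}\label{sect:cycle}

Consider a path with $V(0)=0$ and put
$$\zeta_\alpha=(z_{q'_\alpha}-z_{q_\alpha})/\eps-L_\alpha(z).$$
One potential of each relay pair is zero, so the relay equations give
\begin{equation}\label{eq:relay}
\dot\zeta_\alpha=\eps\kappa\phi_\alpha,\qquad 0\leq a_{q_\alpha}\leq1,\qquad a_{q_\alpha}=\begin{cases}1,&L_\alpha+\zeta_\alpha>0,\\0,&L_\alpha+\zeta_\alpha<0.\end{cases}
\end{equation}

Take any sequence of such paths with $A(0)=1$ and $\eps\to0$. Along a subsequence, the integrated rates converge locally uniformly, the initial potentials converge in $[0,\infty]$, and $\zeta_\alpha(0)$ converges in $[-\infty,\infty]$. In the limit, $A\equiv1$, $\dot\theta=1$ and the $\zeta_\alpha$ are constant. The memory neurons and the followers obey $\dot z_i=F_i(a)$ and fire only at zero, and $a_{q_\alpha}$ obeys \eqref{eq:relay}. By \eqref{eq:clock} and \eqref{eq:relay}, the increments of $A/\eps$ and $\zeta_\alpha/\eps$ converge too. Their limits are the integrals of $x_i$, with $i$ the current phase, and of $\kappa\phi_\alpha$. We now describe the limit path. \textit{Slot} $s$ is the part of a cycle where $\theta\in[s-1,s]$.

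\textbf{Timers, tents and outputs.} The potentials of the followers start below $C_0$. Taking them in the order of Section~\ref{sect:settle}, each loses at least $1$ per cycle until it reaches zero. So there is a constant $T'$ after which the following description, and that of the samplers below, is exact. We call the cycles of a limit path that start after $T'$ \textit{ideal}.

Timer $(i,m)$ rises to $m$ in phase $i-1$, returns to zero at $\theta=6i+m$, and fires at unit rate until $\theta=6i+6$. Thus $\sigma_s$ is the indicator of slot $s$. The potential of $e_1$ rises to $1$ in slot $15$, falls to $0$ in slot $16$ and vanishes otherwise. The same holds for $e_2$ in slots $2$ and $3$.

The output $o_\alpha$ fires only in slot $17$, at rate at most $36$, and its potential is zero at the end of that slot. Hence $v_\alpha$ vanishes outside slot $17$, $|v_\alpha|\leq34G$, and its integral over the slot is
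\begin{equation}\label{eq:u}
u_\alpha=G\Big(\int a_{q_\alpha}-1\Big)\in[-G,17G].
\end{equation}
The integral in \eqref{eq:u} is over the $18$ time units that end with slot $17$. We put $\beta=Hu_2$.

\textbf{Memory neurons.} They obey $\dot z_S=M_Sa_S-g$. So $a_j\leq g_j^+$, and none of them fires in slots $2$--$12$ or $15$--$17$; in slot $17$ this is due to the choice of $K$. Call a vector $g$ \textit{steep} if $g_j>2\sum_{i<j}g_i$ for all $j\leq n$. Under a constant steep input, each memory potential decreases until it reaches zero and then stays there. In particular, $M_S^{-1}g>0$. Since $\lambda_j-2\sum_{i<j}\lambda_i=3$, the vector $\lambda$ and the inputs in slots $13$, $14$ and $18$ are steep. So is the input $\mu$ in slot $1$.

Let $w$, $\widetilde w$ and $w'$ be the values of $z_S$ at $\theta=0$, $16$ and $18$. Then $\widetilde w\leq w$. Define the \textit{deficit} and the \textit{estimate} by
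$$d=k-\int_{\text{slot }1}\ell,\qquad\widehat u=\int_{\text{slot }14}\ell'-\int_{\text{slot }13}\ell'.$$
In slot $1$, neuron $j$ fires a total of at most $(\mu_j-w_j)^+$. If $w=0$, it fires at least $\mu_j-2\sum_{i<j}\mu_i\geq(1-4\omega)\mu_j$. Therefore
\begin{equation}\label{eq:deficit}
0\leq d\leq k,\qquad d\geq1\ \text{ if }\|w\|_\infty\geq1,\qquad d\leq\gamma/4\ \text{ if }w=0.
\end{equation}
If $d<1$, then every neuron of $S$ fires in slot $1$, so $z_S=0$ for $\theta\in[1,16]$. There $M_Sa_S=g$, and $\ell'=\psi\cdot g/\chi$ by \eqref{eq:murty}. Thus
\begin{equation}\label{eq:estimate}
\widetilde w=0\ \text{ and }\ \widehat u=u_S\qquad\text{if } d<1.
\end{equation}
Let $y\geq0$ be the vector of total firing in slot $18$, and let $g^*=u_1\one+\beta\lambda-\bar r$ be the total input in slots $17$ and $18$. Then
\begin{equation}\label{eq:lcp}
w'=\widetilde w+M_Sy-g^*\geq0,\qquad y_j=0\ \text{ whenever } w'_j>0.
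\end{equation}
As $M_S$ is triangular, these conditions determine $w'$ and $y$.

\textbf{Samplers and relays.} By the choice of $K'$, each sampler returns to zero within the first slot in which its $K'$-term is present, and stays there while that term is present. In the remaining slots it receives a non-negative input and does not fire. So $z_{h_3}=d$ in slots $2$ and $3$, and $2z_{h_2}-z_{h_1}=\widehat u$ in slots $15$ and $16$. In slots $13$ and $14$ we have $\ell'\leq2\sum_j\lambda_j\leq G/9$. Hence $z_{h_3}$ and $|2z_{h_2}-z_{h_1}|$ never exceed $2G/9$.

Put $U_1=\widehat u+\zeta_1$ and $U_2=d+\zeta_2$. In the two slots of the tent $e_\alpha$ we have $L_\alpha+\zeta_\alpha=G(2z_{e_\alpha}-1)+U_\alpha$. This is positive for a time $1+U_\alpha/G$, truncated to $[0,2]$. In the other slots $L_\alpha+\zeta_\alpha\leq U_\alpha-5G/9$. So \eqref{eq:relay} and \eqref{eq:u} give
\begin{equation}\label{eq:sat}
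u_\alpha=U_\alpha\ \text{ if }|U_\alpha|\leq G/2,\qquad u_\alpha\sgn U_\alpha\geq G/2\ \text{ otherwise.}
\end{equation}

\textbf{Three consequences.} Let $\Delta$ denote the increment over the cycle.
\begin{itemize}
\item[(a)] If $u_2\geq1/2$, then $\Delta z_j\leq-\min(1,w_j)$ for all $j\in S$.
\item[(b)] If $d<1$, $|\zeta_1|\leq\rho$ and $|\zeta_2|\leq\rho'$, then $w'=0$.
\item[(c)] If $d<1$, $\beta\leq2$ and $\|w'\|_\infty\leq1$, then $\zeta_1$ and $\zeta_2$ are finite.
\end{itemize}

In case (a), $g^*_j-2\sum_{i<j}g^*_i\geq3H/2-2n(17G+1)\geq1$ for all $j$. So $g^*>0$ and $y\leq g^*$. If $w'_j>0$, then $y_j=0$ and $\Delta z_j\leq2\sum_{i<j}y_i-g^*_j\leq-1$.

In case (b), \eqref{eq:estimate} and \eqref{eq:sat} give $\widetilde w=0$, $|u_1-u_S|\leq\rho$ and $\beta\geq-\rho$. Thus $g^*=u_S\one-r+e+\beta^+\lambda$ with $\|e\|_\infty\leq G\rho$. By \eqref{eq:rho}, $M_S^{-1}g^*>0$, so $w'=0$ solves \eqref{eq:lcp}.

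In case (c), let $i<j$ be the two smallest elements of $S$. Since $\widetilde w=0$, we have $y_i=w'_i+g^*_i\geq0$ and $y_j=w'_j+g^*_j-2y_i\geq0$. Therefore
$$u_1+3^i\beta\geq-1,\qquad-u_1+(3^j-2\cdot3^i)\beta\geq-3.$$
Adding these gives $\beta\geq-1$, and $\beta\leq2$ gives $|u_1|\leq3^{n+1}$. Thus $|u_1|,|u_2|<G/2$, and (c) follows from \eqref{eq:sat}.

\textbf{The slow variables.} Let $\widetilde\zeta_1=\zeta_1-\eps\kappa\,\psi\cdot z_S$. Let $D_0$, $D_1$ and $D_2$ be the limits of $\Delta A/\eps$, $\Delta\widetilde\zeta_1/\eps$ and $\Delta\zeta_2/\eps$. In phase $1$ of an ideal cycle, $x_0=x_2=0$ and hence $x_1=0$. By \eqref{eq:murty}, the derivative of $\widetilde\zeta_1$ is $\eps\kappa(\psi\cdot g-v_1)$. The integral of $g$ over the cycle is $u_1\one+\beta\lambda-r$. Therefore
\begin{equation}\label{eq:slow}
D_0=d+\gamma(\beta-1),\qquad D_1=\kappa(u_S-u_1+\beta\,\psi\cdot\lambda),\qquad D_2=-\kappa u_2.
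\end{equation}
By \eqref{eq:u} and the choice of $\gamma$,
\begin{equation}\label{eq:D0}
D_0\geq d-\kappa/8.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:growth}}

Consider a limit path in which a memory potential or one of the $\zeta_\alpha$ is infinite. An ideal cycle with $d\geq1$ has $D_0\geq1-\kappa/8\geq\gamma$. One with $\beta>2$ also has $D_0\geq\gamma$. In any other ideal cycle $d<1$, so $w$ is finite and some $\zeta_\alpha$ is infinite. By (c), $\|w'\|_\infty>1$, so the next cycle has $d\geq1$. The values of $D_0$ in these two cycles add up to at least $1-\kappa/4\geq2\gamma$.

Hence the sum of $D_0$ over $m$ consecutive ideal cycles is at least $\gamma(m-1)-1$. The $x_i$ are bounded, so the time before $T'$ and the incomplete cycles contribute a bounded amount. We can therefore fix $T_1\geq T_0(C_2+1)$ such that the limit of $(A(T_1)-1)/\eps$ is at least $2$ for every such limit path.

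Suppose that no $C_3$ works for all small $\eps$. Then there are paths with $\eps\to0$, $V(0)=0$, $A(0)=1$, $\|z(0)\|\to\infty$ and $A(T_1)<1+\eps$. Since $W(0)\leq C_2$, along a subsequence either a memory potential or some $|\zeta_\alpha(0)|$ tends to infinity. This contradicts the choice of $T_1$. The bounds $1/2$ and $3/2$ follow from $|\dot A|\leq C\eps$.

\subsection{Proof of Lemma~\ref{lem:drain}}

Let $\tau$ be the first zero of $A$. For a cycle before $\tau$, the letters $A$, $\zeta_\alpha$ and $z_S$ denote the values at its start. Its length lies between $17A$ and $19A$.

We use the following consequence of Section~\ref{sect:cycle}. Fix $m_0>T'/18$. Suppose that a bound holds for all ideal cycles whose initial data satisfy some closed conditions. Then, for small $\eps$, it holds up to any prescribed error for every true cycle which satisfies these conditions after division by $A$ and is preceded by at least $m_0$ cycles. Otherwise we take counterexamples with $\eps\to0$, shift each to start $m_0$ cycles earlier, rescale, and pass to the limit. The same applies to a fixed number of consecutive cycles. We discard the initial incomplete cycle and the next $m_0$ cycles, and proceed in four steps. The argument stops early if $\tau$ is reached during one of them.

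\textbf{Step 1.} In an ideal cycle with $|\zeta_2|\geq\rho'/2$, \eqref{eq:sat} gives $u_2\sgn\zeta_2\geq\rho'/2-d$. By \eqref{eq:slow} and \eqref{eq:D0},
$$D_2\sgn\zeta_2-\rho'D_0\leq\kappa(d-\rho'/2)-\rho'(d-\kappa/8)\leq-3\kappa\rho'/8.$$
So $|\zeta_2|-\rho'A$ decreases by at least $\eps\kappa\rho'A/4$ in every true cycle with $|\zeta_2|\geq\rho'A/2$. This decrease is proportional to the length of the cycle. A cycle with $|\zeta_2|<\rho'A/2$ ends with $|\zeta_2|\leq\rho'A$, because both variables change by $O(\eps)A$. Hence, after a time at most a constant multiple of $\|z(0)\|$, all cycles satisfy $|\zeta_2|\leq\rho'A$. Here and in the next steps the multiple may depend on $\eps$.

\textbf{Step 2.} In an ideal cycle with $|\zeta_2|\leq\rho'$ and $d\geq1$ we have $u_2\geq1/2$. By \eqref{eq:deficit} and (a), $\|z_S\|_\infty$ now decreases by at least $A/2$ in every true cycle with $\|z_S\|_\infty\geq A$. By \eqref{eq:signed}, any other cycle ends with $\|z_S\|_\infty\leq C_wA$, for an integer $C_w$ independent of $\eps$. Hence, after a further time at most a multiple of the current norm, all cycles also satisfy $\|z_S\|_\infty\leq C_wA$. In particular, $\widetilde\zeta_1=\zeta_1+O(\eps)A$.

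\textbf{Step 3.} Consider an ideal cycle with $|\zeta_2|\leq\rho'$ and $|\zeta_1|\geq\rho/2$. We have $|\beta|\leq H(d+\rho')$ and $|\psi\cdot\lambda|\leq G/9$, so $|\beta\,\psi\cdot\lambda|\leq(GHd+\rho)/9$. If $d<1$, then $(u_1-u_S)\sgn\zeta_1\geq\rho/2$ by \eqref{eq:estimate} and \eqref{eq:sat}. If $d\geq1$, we use $|u_1-u_S|\leq18G$. In both cases, since $2GH\kappa=\rho$,
$$D_1\sgn\zeta_1-\rho D_0\leq\kappa(2GHd-\rho/4)-\rho(d-\kappa/8)=-\kappa\rho/8.$$
As in Step 1, after a further time at most a multiple of the current norm, all cycles also satisfy $|\widetilde\zeta_1|\leq\rho A$.

\textbf{Step 4.} Consider consecutive ideal cycles with $|\zeta_1|\leq\rho$ and $|\zeta_2|\leq\rho'$, the first of which has $\|w\|_\infty\leq C_w$. By (a) if $d\geq1$, and by (b) if $d<1$, each has $w'_j\leq(w_j-1)^+$ for all $j$. So $w=0$ after $C_w$ cycles. Then $d\leq\gamma/4$ and $\beta\leq H(\gamma/4+\rho')\leq1/4$, which gives $D_0\leq-\gamma/2$. Hence, after $C_w$ more true cycles, every cycle has $\Delta A\leq-\eps\gamma A/4$. The lengths of the remaining cycles are bounded by a geometric sequence.

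The norm of the path grows at most linearly, so the four steps give $\tau\leq T_2\|z(0)\|$.

Suppose that $z(\tau)\neq0$. Then $\|z(t)\|\geq C_3A(t)$ on some interval $[t_0,\tau)$. Put $t_{l+1}=t_l+T_1A(t_l)$. By Lemma~\ref{lem:growth} and induction, $t_{l+1}<\tau$ and $A(t_{l+1})>A(t_l)$ for all $l$. But then $t_l\to\infty$, a contradiction. So $z(\tau)=0$.

\subsection{Proof of Lemma~\ref{lem:silence}}\label{sect:silence}

Let $a\geq0$ solve \eqref{eq:balance}, and put $a_j=0$ for $j\notin U$. Subtracting the equation of the pacemaker in \eqref{eq:means}, we get $F_i(a)=0$ for $i\in U$. We have to show that $F_j(a)>0$ for $j\notin U$.

By Section~\ref{sect:settle}, $|a|\leq C_1$. The clock and timer equations give $\sigma_s=1/18+O(\eps)$ for all $s$. Since $L_\alpha(F)=0$, the relay equations give $\phi_1=\phi_2=0$. Hence $g=2(\sum_{i=1}^na_i)\one-r/18+O(\eps)$, and
\begin{equation}\label{eq:reverse}
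F_j(a)=\frac{r_j}{18}-a_j-2\sum_{j<i\leq n}a_i+O(\eps),\qquad1\leq j\leq n.
\end{equation}
For $j\in S$ this gives $a_j\leq r_j/18+O(\eps)$. For $j\notin S$ it then gives
$$F_j(a)\geq\frac1{18}\Big(r_j-2\sum_{i>j}r_i\Big)-O(\eps)\geq\frac{r_j}{54}-O(\eps),$$
which is positive for small $\eps$.

\section{Proof of Lemma~\ref{lem:recurrence}}\label{sect:recurrence}

Fix $\eps$ so small that Lemmas~\ref{lem:silence} and~\ref{lem:settle}--\ref{lem:drain} hold for all $S$. From now on, constants may depend on $\eps$ and on the laws of the noise and the signals.

\textbf{Part 1: the noise starts the clock.} We show that there are $p>0$, $C_4$ and $s_0$ such that, for $s\geq s_0$,
\begin{equation}\label{eq:escape}
\PB_z\Big\{\sup_{t\leq C_4s}W(Z(t))>s\Big\}\geq p\qquad\text{if } W(z)\leq s\text{ and }\|z\|\geq(C_3+C_4)s.
\end{equation}

By Lemma~\ref{lem:growth} and compactness, there is $\delta_0\in(0,1]$ such that every fluid path with $A(0)=1$, $V(0)\leq\delta_0$ and $\|z(0)\|\geq C_3$ has $1+3\eps/4\leq A(T_1)\leq7/4$. It also has $V(T_1)=0$, by \eqref{eq:WV} and Lemma~\ref{lem:settle}. Call a state $z$ \textit{running} if $A(z)\geq R_0$ and $V(z)\leq\delta_0A(z)$. By Lemmas~\ref{lem:compact} and~\ref{lem:settle}, there is $\delta>0$ such that the following statements hold for all large $R_0$.
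\begin{itemize}
\item \textit{Upward move.} Let $z$ be running, $R=A(z)$ and $\|z\|\geq C_3R$. On $E(\delta,R)$, the state $z'=Z(T_1R)$ is running and $(1+\eps/2)R\leq A(z')\leq2R$.
\item \textit{Downward move.} Let $R=W(z)\geq4C_2R_0$. On $E(\delta,R)$, the state $z'=Z(T_0R)$ satisfies $V(z')\leq\delta_0R/(4C_2)$.
\end{itemize}
In both cases we also have $\|z'-z\|\leq CR$. We call $R$ the scale of the move, and call the move successful if $z'$ has the stated properties.

After a successful downward move, either $W(z')\leq R/2$ or $z'$ is running. Indeed, if $W(z')>R/2$, then \eqref{eq:WV} gives $A(z')\geq R/(4C_2)$. Thus a series of successful upward moves, or of successful downward moves that has not yet reached a running state, uses each dyadic range of scales a bounded number of times. By \eqref{eq:summable} and the strong Markov property, we can fix $R_0$ so large that such a series meets a failure with probability at most $1/2$.

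For states with $W(z)<4C_2R_0$ we use Lemma~\ref{lem:push}, with $x$ a large multiple of the unit vector of the clock neuron $(0,0)$. On the event in that lemma, $V(Z(1))$ is bounded independently of $x$, while $A(Z(1))\geq\|x\|/6-C_*$. So, for a suitable fixed $x$, with probability at least some $p_0>0$ the state $Z(1)$ is running and lies within a bounded distance of $z$. We call this a push.

Now let $z$ be as in \eqref{eq:escape}. Make downward moves until the state is running or $W<4C_2R_0$. If it is not running, make a push. Then make upward moves until $A>s$. All scales are at most $s$, and they change geometrically. So, as long as all moves succeed, the total duration and the total displacement are at most $C_4s$, for a suitable $C_4$ and all large $s$. In particular, the norm is at least $C_3s$ at the start of each upward move, as that move requires. All moves succeed with probability at least $p=p_0/4$. Since $W\geq6A$, this proves \eqref{eq:escape}.

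\textbf{Part 2: fluid limits reach zero.} Take initial states with norms $R_l\to\infty$. There are $\delta_l\to0$ with $\PB\{E(\delta_l,R_l)\}\to1$. By Lemma~\ref{lem:compact}, the processes $Z(R_l\,\cdot)/R_l$ are tight, and every weak limit is a.s.\ a fluid path $z$ with $\|z(0)\|=1$.

Fix rational numbers $0\leq t_1<t_2$ and $b>0$, and an integer $J$. Choose $h>0$ with $JC_4h\leq t_2-t_1$ and $(C_3+C_4)h\leq b$. Apply \eqref{eq:escape} with $s=hR_l$ at the times $R_l(t_1+jC_4h)$, $0\leq j<J$. By the Markov property, for large $l$,
$$\PB\big\{W(Z(R_lt))<hR_l\text{ and }\|Z(R_lt)\|>bR_l\text{ for all }t\in[t_1,t_2]\big\}\leq(1-p)^J.$$
By the portmanteau theorem, the probability that the limit has $W=0$ and $\|z\|>b$ throughout $[t_1,t_2]$ is at most $(1-p)^J$. As $J$ is arbitrary, this probability is zero. So, a.s., $z$ vanishes on every non-degenerate interval on which $W$ vanishes.

By Lemma~\ref{lem:settle}, $V(t)=0$ for $t\geq T_0$. If $A$ vanishes on $[T_0,T_0+1]$, then so does $W$, by \eqref{eq:WV}, and hence so does $z$. Otherwise Lemma~\ref{lem:drain} applies from some time in this interval. In both cases $z$ hits zero before a constant time $T$.

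\textbf{Part 3: the drift condition.} For an initial state of norm $R$, let
$$\tau=\min\big(TR,\ \inf\{t:\|Z(t)\|\leq R/4\}\big).$$
By Part 2, $\PB_z\{\|Z(\tau)\|>R/4\}\to0$ as $R\to\infty$, uniformly over such states.

For every initial state,
$$\eta_i(t)\leq\bar\eta_i(t):=\min\Big\{m:Y_{ii}(m)>-\inf_{s\leq t}X_i(s)\Big\}$$
(compare Lemmas 3 and 4 of Prasolov (2018)). Therefore
$$\sup_{s\leq t}\|Z(s)\|\leq\|z\|+\sup_{s\leq t}\|X(s)\|+\sum_{i,j}Y_{ij}(\bar\eta_i(t)).$$
The last two terms are integrable, which gives the second statement of the lemma. Divided by $t$, they converge a.s.\ and in $L_1$, by the law of large numbers, the elementary renewal theorem and Wald's identity. So the variables $\|Z(\tau)\|/R$, $R\geq 1$, are uniformly integrable, and there is $R_1$ such that
$$\Expect_z\|Z(\tau)\|\leq\|z\|/2\quad\text{and}\quad\tau\leq T\|z\|\qquad\text{whenever }\|z\|>R_1.$$
Repeat this step until the norm is at most $R_1$. The mean total duration is at most $T\|z\|\sum_{l\geq0}2^{-l}=2T\|z\|$.

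\section{Proofs of Lemmas~\ref{lem:minor} and~\ref{lem:pattern}}\label{sect:mixing}

Let $c$, $X^1$ and $X^2$ be as in Section~\ref{sect:push}. Apply Lemma~\ref{lem:push} with $x=(4c+C_*)\one$. With probability bounded away from zero for $\|z\|\leq R$, the state $Z(1)$ lies in a fixed compact subset of $[4c,\infty)^N$.

Restart the process from such a state $z'$, and condition on a path of $X^1$ with $\sup_{t\leq2}\|X^1(t)\|_\infty\leq c$. Up to time $2$, no spike occurs while $z'+X^2$ stays in $(2c,\infty)^N$. The transition density of this Brownian motion, killed on leaving $(2c,\infty)^N$, is positive and continuous. It is therefore bounded away from zero for $t\in[1,2]$ and end points in $Q-X^1(t)$, since these points lie in a fixed compact subset of $[3c,\infty)^N$. This proves Lemma~\ref{lem:minor}.

Let $U$ be a stable pattern. Run the subnetwork $U$ with the same initial potentials, noise and signals as the whole network, and let $\eta^U$ be its spike counts. For $j\notin U$ put
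$$I_j(t)=X_j(t)+\sum_{i\in U}Y_{ij}(\eta^U_i(t)).$$
By \eqref{eq:silence}, $I_j(t)/t$ converges a.s.\ to a positive constant, so $\inf_tI_j(t)>-\infty$. On the event that $z_j+\inf_tI_j(t)>0$ for all $j\notin U$, no neuron outside $U$ ever spikes, and $Z_j=z_j+I_j$ for these neurons. For fixed potentials in $U$, the probability of this event tends to one as the other potentials grow. In particular, it is positive on a subset of $[4c,\infty)^N$ of positive Lebesgue measure. By Lemma~\ref{lem:minor}, from any initial state $Z(2)$ lies in this subset with positive probability. This proves Lemma~\ref{lem:pattern}.

\appendix
\section*{Appendix}
\section*{Comments on Remark~\ref{rem:fluid}}

Let $S'$ be any subset of $\{1,\dots,n\}$, and consider the equations \eqref{eq:balance} for $U=S'\cup\Ctl$. As in Section~\ref{sect:silence}, the equation of $q'_\alpha$ can be replaced with $\phi_\alpha=0$. After this replacement the system is non-singular at $\eps=0$, where it can be solved step by step.

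The clock and the timers give $\sigma_s=1/18$. By \eqref{eq:reverse}, the memory rates solve $M_{S'}^\top a=r/18$, so they are positive and $0\leq v_1<1/18$. Next, $a_{o_\alpha}=1/9+v_\alpha/G$ and $a_{q_\alpha}=1/18+v_\alpha/G\in(0,1)$. The rates of the tents are $16/18$. Those of the samplers and the pacemaker are positive by the choice of $K'$ and $\nu_0$.

So, for small $\eps$, the equations have a positive solution, and the computation of Section~\ref{sect:silence} shows that it satisfies \eqref{eq:silence}. For each proper subset $S'$ of $S$, these constant rates define a fluid path of the subnetwork $S\cup\Ctl$ along which the potentials in $S\setminus S'$ grow linearly. All these paths have $W\equiv0$, and Part 2 of Section~\ref{sect:recurrence} shows that they a.s.\ do not occur as fluid limits.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

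Asmussen, S. (2003). \textit{Applied Probability and Queues}, 2nd edn. Springer.

Baeumer, B. and Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Bernard, A. and El Kharroubi, A. (1991). R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\mathbb{R}^n$. \textit{Stochastics Stochastics Rep.} 34, 149--167.

Bomze, I. M., Schachinger, W. and Ullrich, R. (2018). The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem. \textit{Math. Oper. Res.} 43, 651--674.

Bramson, M. (2011). A positive recurrent reflecting Brownian motion with divergent fluid path. \textit{Ann. Appl. Probab.} 21, 951--986.

Burkitt, A. N. (2006). A review of the integrate-and-fire neuron model: I. Homogeneous synaptic input. \textit{Biol. Cybern.} 95, 1--19.

Cottrell, M. (1992). Mathematical analysis of a neural network with inhibitory coupling. \textit{Stochastic Process. Appl.} 40, 103--126.

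Cottrell, M. and Turova, T. S. (2000). Use of an hourglass model in neuronal coding. \textit{J. Appl. Probab.} 37, 168--186.

Curto, C. and Morrison, K. (2016). Pattern completion in symmetric threshold-linear networks. \textit{Neural Comput.} 28, 2825--2852.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \textit{Ann. Appl. Probab.} 5, 49--77.

Gamarnik, D. and Katz, D. (2010). Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

Hong, W. E. and Pego, R. L. (2021). Exclusion and multiplicity for stable communities in Lotka--Volterra systems. arXiv:2102.00611.

Karpelevich, F. I., Malyshev, V. A. and Rybko, A. N. (1995). Stochastic evolution of neural networks. \textit{Markov Process. Related Fields} 1, 141--161.

Malyshev, V. A. and Turova, T. S. (1997). Gibbs measures on attractors in biological neural networks. \textit{Markov Process. Related Fields} 3, 443--464.

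Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes II: continuous-time processes and sampled chains. \textit{Adv. Appl. Probab.} 25, 487--517.

Murty, K. G. (1978). Computational complexity of complementary pivot methods. \textit{Math. Programming Stud.} 7, 61--73.

Podlaski, W. F. and Machens, C. K. (2024). Storing overlapping associative memories on latent manifolds in low-rank spiking networks. arXiv:2411.17485.

Prasolov, T. (2018). Stochastic stability of a system of perfect integrate-and-fire inhibitory neurons. arXiv:1809.08878.

Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. \textit{Probl. Inf. Transm.} 28, 199--220.

Sperner, E. (1928). Ein Satz \"uber Untermengen einer endlichen Menge. \textit{Math. Z.} 27, 544--548.

Vickers, G. T. and Cannings, C. (1988). Patterns of ESS's. I. \textit{J. Theoret. Biol.} 132, 387--408.

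\endgroup

\end{document}
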